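# Private Sparse Vectors from Variable-Length Fingerprints: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Aumüller, Lebeda, and Pagh proved that a sparse real vector has a differentially private representation with optimal space, logarithmic access time, and per-entry error within a constant factor of the Laplace mechanism. Their proof decodes a noisy unary code, analyzes the decoder by random walks, and handles large entries with a second mechanism.

We give a short proof using a different construction. An entry with noisy value $j$ is stored under a fingerprint of about $j$ bits, random decoy records are added, and a query returns the largest value whose fingerprint matches. Privacy comes from one likelihood ratio, and accuracy from a union bound over four events. The space bound holds on every run, and the construction also supports constant expected access time.

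## 1 Introduction

The Laplace mechanism [7] releases a $d$-dimensional vector with $\varepsilon$-differential privacy and expected error $O(1/\varepsilon)$ in each entry. Its output is dense, which is a problem when $d$ is huge and only $k\ll d$ entries are non-zero. Discarding small noisy values restores sparsity, but raises the per-entry error by a logarithmic factor [6, 11].

Aumüller, Lebeda, and Pagh [1] showed that this loss can be avoided without giving up small space or fast access. Their Approximate Laplace Projection (ALP) mechanism treats the small entries, and they compose it with a thresholding mechanism for the large ones. This paper proves their theorem with one mechanism for all entries, whose analysis needs little more than geometric series.

### 1.1 Our results

**Theorem 1.1** (Informal version of Theorems 4.6 and 5.3). *A vector $x\in[0,u]^d$ with at most $k$ non-zero entries has an $(\varepsilon,\delta)$-differentially private representation of $O(k\log(d+u))$ bits. The error of each entry is $O(1/\varepsilon)$ in expectation and has exponential tails at scale $O(1/\varepsilon)$. The access time is $O(L)$ and the expected maximum error is $O(L/\varepsilon)$, where*

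$$L=\min\{\lceil\log_2 d\rceil,\ \lceil\varepsilon+\ln(2/\delta)\rceil\},$$

*and $L=\lceil\log_2 d\rceil$ if $\delta=0$.*

This recovers both forms of the main result of [1] (Theorems 5.10 and 5.11 there). For $\delta>0$, that paper writes $\log(1/\delta)$ for $\varepsilon+\log(1/\delta)$. The term $\varepsilon$ is present in its construction too, and it cannot be removed from the maximum error (Remark 5.4).

We do not need the assumptions $k=\Omega(\log d)$ and $\delta=O(1/k)$ made in [1]. Our space bound holds with certainty and does not depend on $\delta$.

### 1.2 Techniques

We use a sequence of tables, called levels, in which level $j$ has up to $k2^j$ cells. A key with noisy value $j$ marks the single cell of level $j$ to which it hashes. Three geometric rates then do all the work.

- A mark at level $j$ is mistaken for the mark of another given key with probability at most $2^{-j}/k$. Large overestimates are therefore rare.
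- Each cell of level $j$ becomes a decoy with probability $3^{-j}$. Since $3>2$, we expect only $O(k)$ decoys.
- Noise moves a value by $j$ with probability proportional to $5^{-j}$. Since $5>3$, the decoys hide the mark of a key whose value changes from $0$ to $1$.

This gives constant privacy loss for integer vectors. Scaling and random rounding, as in [1], extend it to real vectors and every $\varepsilon$.

### 1.3 Overview

Section 2 fixes the model, and Section 3 compares the proof with earlier work. Sections 4 and 5 prove the theorem for pure and approximate privacy, respectively. Section 6, which the theorem does not depend on, speeds up access. Section 7 states what remains open.

## 2 Preliminaries

**Problem setup.** The parameters $d\ge2$, $1\le k\le d$, and $u>0$ are public. The input $x\in[0,u]^d$ has at most $k$ non-zero entries. Elements of $[d]=\{1,\dots,d\}$ are called *keys*. A mechanism releases a data structure that defines an estimate $\tilde x_i$ for each key $i$. We write $\mathbb N=\{0,1,\dots\}$.

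**Utility measures.** The *per-entry error* of key $i$ is $|\tilde x_i-x_i|$, and the *maximum error* is $\|\tilde x-x\|_\infty$.

**Differential privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if

$$\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(x')\in S]+\delta$$

for every set $S$ of outputs and all inputs with $\|x-x'\|_1\le1$. We omit $\delta$ when it is zero. Processing the output without access to the input preserves this property. Two *integer* vectors are called *adjacent* if their $\ell_1$-distance is exactly $1$.

**Probabilistic tools.** $\mathrm{RandRound}(z)$ equals $\lfloor z\rfloor+1$ with probability $z-\lfloor z\rfloor$, and $\lfloor z\rfloor$ otherwise. The coordinates of a vector are rounded independently. Our noise has the two-sided geometric distribution [9]

$$\Pr[Z=j]=\tfrac23\cdot5^{-|j|},\qquad j\in\mathbb Z .$$

Thus $\Pr[Z<0]=\frac16$, and $\Pr[|Z|\ge t]=\frac53\cdot5^{-t}$ for integers $t\ge1$.

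**Hashing.** We use two classical facts.

- *Universal hashing* [5]. Fix a prime $p\in(d,2d]$ and let $h(i)=(ai+b)\bmod p$, for independent uniform $a\in\{1,\dots,p-1\}$ and $b\in\{0,\dots,p-1\}$. For distinct keys $i,i'$ and every integer $m\ge1$, we have $\Pr[h(i)\equiv h(i')\pmod m]\le1/m$.
- *Static dictionaries* [8]. A set of $n$ items with associated values, each of $O(1)$ words, can be stored in $O(n+1)$ words with constant worst-case lookup time.

**Model of computation.** As in [1], we work on a word RAM with words of $\Theta(\log(d+u))$ bits, and $\varepsilon$ and $\delta$ each fit in a word. Arithmetic, including multiplication and division, takes constant time. Also as in [1], we assume exact sampling from the stated distributions, and the theorems concern the released structure and not the time needed to build it.

## 3 Related work

Korolova, Kenthapadi, Mishra, and Ntoulas [11] and Cormode, Procopiuc, Srivastava, and Tran [6] introduced thresholding for approximate and pure privacy, respectively. Balcer and Vadhan [2] obtained a compact histogram with per-entry error $O(1/\varepsilon)$ but slow access. Table 1 lists the bounds for pure privacy.

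| Algorithm | Space (bits) | Access time | Expected per-entry error |
|---|---|---|---|
| Cormode et al. [6] | $O(k\log(d+u))$ expected | $O(1)$ | $O(\log(d)/\varepsilon)$ |
| Balcer and Vadhan [2] | $\tilde O(n\log(d)/\varepsilon)$ | $\tilde O(n/\varepsilon)$ | $O(1/\varepsilon)$ |
| Aumüller et al. [1] | $O(k\log(d+u))$ w.h.p. | $O(\log d)$ | $O(1/\varepsilon)$ |
| Lolck and Pagh [12] | $O(n\log d)$ | $O(\log\log d)$ expected | $O(1/\varepsilon)$ |
| Theorem 4.6 | $O(k\log(d+u))$ | $O(\log d)$ | $O(1/\varepsilon)$ |
| Proposition 6.1 | $O(k\log(d+u))$ | $O(1)$ expected | $O(1/\varepsilon)$ |

*Table 1: Results for $\varepsilon$-differential privacy. Rows involving $n$ concern histograms with total count $n$.*

The closest work is [1] itself. Its proof has four parts: the privacy of a hashed unary code under randomized response, a random-walk analysis of the decoder, the analysis of two thresholding mechanisms, and the analysis of the combined estimator. Lolck and Pagh [12] build on ALP, replacing the unary code by an error-correcting Gray code whose decoding they analyze with Chernoff bounds. These are the only routes to the theorem that we know of. The proof below has no code to decode, no concentration bound beyond Markov's inequality, and no composition of mechanisms.

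Several ingredients are borrowed.

- Scaling followed by random rounding comes from [1], and Lemma 4.2 abstracts a step in its privacy proof. The principle that a value $j$ should be supported by about $j$ hashed bits also underlies ALP.
- Storing fingerprints in place of keys goes back to Carter et al. [4]. Key-dependent false positive rates appear in weighted Bloom filters [3]. Patel, Persiano, Seo, and Yeo [13] use fingerprints and random deletions to represent sets privately.
- Hiding real keys among random ones is implicit in [6] and explicit in the item blanket of Kerschbaum, Lee, and Wu [10].
- Keeping a fixed number of the largest noisy records is a device of Balcer and Vadhan [2].
- Revealing keys above a threshold at a cost in $\delta$ is the idea of [11].

What we add is to let the noisy value determine the fingerprint length, with a matching decoy rate. We are not aware of an earlier use of this combination.

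## 4 The fingerprint mechanism

Throughout this section, $L=\lceil\log_2d\rceil$.

### 4.1 Constructing the representation

A *cell* of *level* $j\ge1$ is a pair $(j,r)$, where $r\in\{0,\dots,k2^j-1\}$ if $j\le L$, and $r\in[d]$ if $j>L$. The *path* of key $i$ consists of one cell per level:

$$c_j(i)=\begin{cases}(j,\ h(i)\bmod k2^j)&\text{if }j\le L,\\ (j,\ i)&\text{if }j>L.\end{cases}$$

> **Algorithm 1: Fingerprint projection**
>
> Draw $h$ and copies $Z_1,\dots,Z_d$ of $Z$. All random choices are independent.
>
> 1. Let $y=\mathrm{RandRound}(\varepsilon x/5)$.
> 2. Let $v_i=0$ if $y_i=0$, and $v_i=\max(0,y_i+Z_i)$ otherwise. Each key $i$ with $v_i\ge1$ *marks* the cell $c_{v_i}(i)$.
> 3. For every $j\ge1$, make each cell of level $j$ a *decoy* with probability $3^{-j}$.
> 4. Among the cells that are marked or are decoys, keep the $4k$ of highest level, or all of them if there are fewer. Break ties by the second component. Release $h$ and the set $D$ of kept cells.

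The set $D$ does not record why a cell is present. Since $d\le2^L$, every level $j$ has at most $k2^j$ cells. Hence for integers $t\ge1$,

$$\mathbb E[\text{number of decoys of level}\ge t]\le\sum_{j\ge t}k(2/3)^j=3k(2/3)^t. \tag{1}$$

In particular, there are almost surely finitely many decoys, so Step 4 is well defined.

For any $y\in\mathbb N^d$, sparse or not, let $P_y(S)$ be the probability that Steps 2–4, run on $y$, produce an output in $S$.

**Lemma 4.1.** *If $y,y'\in\mathbb N^d$ are adjacent, then $P_y(S)\le6P_{y'}(S)$ for every $S$.*

*Proof.* Let $i$ be the key at which $y$ and $y'$ differ, and let $B$ be the set of levels $j$ for which $c_j(i)$ is a decoy. Fix $h$, the noise of the other keys, and the decoys off the path of $i$. The output is then a function of the set

$$A=(B\cup\{v_i\})\setminus\{0\},$$

and it is the same function for $y$ and $y'$. So it suffices to compare $\Pr[A=T]$ under the two inputs, for each finite set $T$ of levels.

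Levels join $B$ independently, so inserting a level $j\ge1$ has the same effect as conditioning on its presence:

$$\Pr[B\cup\{j\}=T]=\Pr[B=T\mid j\in B]=\Pr[B=T]\cdot g(j),\qquad g(j):=3^j\cdot\mathbf 1[j\in T].$$

Put $g(j)=1$ for $j\le0$, where nothing is inserted. Averaging over $Z_i$ gives $\Pr[A=T]=\Pr[B=T]\cdot G(y_i)$, where

$$G(0)=1,\qquad G(n)=\sum_{j\in\mathbb Z}\Pr[Z=j-n]\,g(j)\quad(n\ge1).$$

For $n\ge1$, the sums $G(n)$ and $G(n+1)$ agree term by term up to a factor of $5$. Finally, $G(1)$ is within a factor of $6$ of $G(0)=1$, because

$$\frac16=\Pr[Z<0]\le G(1)\le\frac16+\sum_{j\ge1}\frac23\cdot5^{-(j-1)}\cdot3^j=\frac16+5 .\qquad\square$$

### 4.2 Generalization to ε-differential privacy

**Lemma 4.2.** *Suppose $F:\mathbb N^d\to[0,\infty)$ satisfies $F(y)\le6F(y')$ for all adjacent $y,y'$. Let $\bar F(z)=\mathbb E[F(\mathrm{RandRound}(z))]$. Then for all $z,z'\in[0,\infty)^d$,*

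$$\bar F(z)\le e^{5\|z-z'\|_1}\,\bar F(z').$$

*Proof.* First suppose that $z$ and $z'$ differ only in coordinate $i$, and that $z_i,z_i'\in[n,n+1]$ for some $n\in\mathbb N$. On this interval $\bar F$ is affine in coordinate $i$. Its endpoint values $F_0,F_1$ are within a factor of $6$ of each other, by averaging the hypothesis over the rounding of the other coordinates. The slope therefore has absolute value

$$|F_1-F_0|\le5\min(F_0,F_1)\le5\bar F(z').$$

Hence $\bar F(z)\le(1+5|z_i-z_i'|)\bar F(z')\le e^{5|z_i-z_i'|}\bar F(z')$.

Any $z$ and $z'$ are joined by finitely many such moves, of total length $\|z-z'\|_1$. Multiplying the bounds proves the lemma. $\square$

**Lemma 4.3.** *Algorithm 1 is $\varepsilon$-differentially private.*

*Proof.* By Lemma 4.1, we may apply Lemma 4.2 to $F(y)=P_y(S)$. Take $z=\varepsilon x/5$ and $z'=\varepsilon x'/5$. $\square$

### 4.3 Estimating an entry

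> **Algorithm 2: Fingerprint estimator**
>
> 1. Let $\tilde y_i$ be the largest $j$ with $c_j(i)\in D$, or $0$ if there is none.
> 2. Return $\tilde x_i=\min(u,\ 5\tilde y_i/\varepsilon)$.

**Lemma 4.4.** *From $(h,D)$ alone one can build a structure of $O(k\log(d+u))$ bits that returns any $\tilde x_i$ in worst-case time $O(L)$.*

*Proof.* One dictionary holds the cells of $D$ of level at most $L$. Each takes $O(1)$ words, since $k2^L\le2d^2$. A second dictionary maps $i$ to the largest $j>L$ with $(j,i)\in D$, when there is one. We cap this value at $\lceil\varepsilon u/5\rceil$, so that it takes $O(1)$ words, without changing $\tilde x_i$. As $|D|\le4k$, the dictionaries and $h$ take $O(k)$ words.

A query looks up $i$ in the second dictionary. If $i$ is absent, it looks up $c_L(i),\dots,c_1(i)$ in the first. $\square$

**Lemma 4.5.** *For every key $i$ and integer $t\ge1$,*

$$\Pr\big[|\tilde x_i-x_i|\ge10t/\varepsilon\big]\le4(2/3)^t. \tag{2}$$

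*Proof.* Each of the following four events has probability at most $(2/3)^t$.

- **(a)** *$|Z_i|\ge t$.* This has probability $\frac53\cdot5^{-t}$.
- **(b)** *The path of $i$ contains a decoy of level at least $t$.* This has probability at most $\sum_{j\ge t}3^{-j}=\frac32\cdot3^{-t}$.
- **(c)** *Another key marks a cell of level at least $t$ on the path of $i$.* Condition on $v$, which is independent of $h$ and has at most $k$ non-zero entries. A key $i'\ne i$ with $v_{i'}=j\ge t$ marks $c_j(i)$ with probability at most $1/(k2^j)$. The total is at most $2^{-t}$.
- **(d)** *More than $3k$ decoys have level at least $t$.* Apply Markov's inequality to (1).

Suppose none of them occurs. There are at most $k$ marks and (d) fails, so Step 4 discards no cell of level at least $t$. At those levels, since (b) and (c) fail, the only cell of $D$ that can lie on the path of $i$ is its own mark. Thus either $\tilde y_i=v_i\ge t$, or both $\tilde y_i$ and $v_i$ lie in $[0,t-1]$. Since (a) fails, we also have $|v_i-y_i|\le|Z_i|\le t-1$. Therefore

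$$|\tilde y_i-\varepsilon x_i/5|\le|\tilde y_i-v_i|+|v_i-y_i|+|y_i-\varepsilon x_i/5|\le(t-1)+(t-1)+1<2t.$$

Multiply by $5/\varepsilon$. Taking the minimum with $u$ does not increase the error, since $x_i\le u$. $\square$

**Theorem 4.6.** *For every $\varepsilon>0$, there is an $\varepsilon$-differentially private representation with worst-case space $O(k\log(d+u))$ bits and worst-case access time $O(\log d)$. For each key $i$ and each $\psi\in(0,1)$, with probability at least $1-\psi$,*

$$|\tilde x_i-x_i|<\frac{10}{\varepsilon}\left\lceil\log_{3/2}\frac4\psi\right\rceil. \tag{3}$$

*The expected per-entry error is $O(1/\varepsilon)$, and the expected maximum error is $O(\log(d)/\varepsilon)$.*

*Proof.* Lemmas 4.3–4.5 give privacy, space, time, and (3). Summing (2) over $t$ bounds the expected per-entry error. A union bound over the keys gives

$$\mathbb E\|\tilde x-x\|_\infty\le\frac{10}{\varepsilon}\sum_{t\ge0}\min\{1,\,4d(2/3)^t\}=O\!\left(\frac{\log d}{\varepsilon}\right).\qquad\square$$

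## 5 Removing the dependency on dimension

Let $0<\delta<1$ and $L=\lceil\varepsilon+\ln(2/\delta)\rceil$, and suppose that $L<\lceil\log_2d\rceil$. Define cells and paths using this smaller $L$. The *truncated mechanism* is Algorithm 1 with two changes:

- every $Z_i$ is clamped to $[-L,L]$;
- decoys are drawn only at levels $j\le L$.

The estimator is unchanged, and Lemma 4.4 holds with the same proof.

**Lemma 5.1.** *The truncated mechanism is $(\varepsilon,\delta)$-differentially private.*

*Proof.* Let $P_y$ now refer to the truncated mechanism. Let $y,y'$ be adjacent and differ at key $i$. Define $Q_y$ and $Q_{y'}$ by undoing both changes for this key only: $Z_i$ is not clamped, and each $c_j(i)$ with $j>L$ independently becomes a decoy with probability $3^{-j}$.

The proof of Lemma 4.1 fixed everything except $Z_i$ and the decoys on the path of $i$. It therefore applies verbatim and gives $Q_y(S)\le6Q_{y'}(S)$.

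On either input, run the two experiments with shared randomness. They agree unless $|Z_i|>L$ or an extra decoy appears, which has probability at most $\frac13 5^{-L}+\frac12 3^{-L}\le\eta:=3^{-L}$. Hence

$$P_y(S)\le Q_y(S)+\eta\le6Q_{y'}(S)+\eta\le6P_{y'}(S)+7\eta.$$

It follows that $F(y)=P_y(S)+2\eta$ satisfies the hypothesis of Lemma 4.2. For $\|x-x'\|_1\le1$, that lemma gives

$$\Pr[\mathcal M(x)\in S]\le e^\varepsilon\big(\Pr[\mathcal M(x')\in S]+2\eta\big),$$

and $2\eta e^\varepsilon\le2e^{\varepsilon-L}\le\delta$. $\square$

**Lemma 5.2.** *The truncated mechanism satisfies (2), and its maximum error is always less than $10(L+1)/\varepsilon$.*

*Proof.* The changes only shrink $|Z_i|$ and remove decoys, and the bound on event (c) held for every fixed $v$. So the proof of Lemma 4.5 still applies. For $t=L+1$, none of the events (a)–(d) can occur: the noise is at most $L$ in absolute value, and above level $L$ there are no decoys and the paths are disjoint. $\square$

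**Theorem 5.3.** *Let $\varepsilon>0$, $0<\delta<1$, and $L=\min\{\lceil\log_2d\rceil,\lceil\varepsilon+\ln(2/\delta)\rceil\}$. There is an $(\varepsilon,\delta)$-differentially private representation with worst-case space $O(k\log(d+u))$ bits and worst-case access time $O(L)$. It satisfies (3), has expected per-entry error $O(1/\varepsilon)$, and has expected maximum error $O(L/\varepsilon)$.*

*Proof.* If $L=\lceil\log_2d\rceil$, use Theorem 4.6. Otherwise use Lemmas 4.4, 5.1, and 5.2. $\square$

**Remark 5.4.** For $\delta\le1/2$ and $\varepsilon=O(\log(1/\delta))$, we have $L=O(\log(1/\delta))$, which gives the bounds as written in [1]. This range of $\varepsilon$ is implicit there. The threshold in [1] is $\ln(1/\delta)/\varepsilon+2$, so its unary codes have length $\Theta(\varepsilon+\log(1/\delta))$.

No mechanism has expected maximum error $O(\log(1/\delta)/\varepsilon)$ for all $\varepsilon$. To see this, let $u\ge1$ and $\delta\le1/4$, and suppose the expected maximum error is at most $1/4$ on every input. On the unit vector $e_i$, the event $\|\tilde x-e_i\|_\infty<1/2$ has probability at least $1/2$. By privacy, it has probability at least $e^{-\varepsilon}/4$ on the zero vector. These $d$ events are disjoint, so $d\le4e^\varepsilon$. For larger $d$ the expected maximum error thus exceeds $1/4$ on some input, however large $\varepsilon$ is.

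## 6 Faster access

All levels use the same function $h$, so a query can usually avoid trying them one by one.

**Proposition 6.1.** *The structures of Theorems 4.6 and 5.3 can be made to answer the query for any fixed key in $O(1)$ expected time, keeping all their other guarantees. The expectation is over the randomness of the mechanism.*

*Proof.* Add an array of $k$ lists, and put each cell $(j,r)\in D$ with $j\le L$ in list $r\bmod k$. This uses only $D$ and takes $O(k)$ words. Those of $c_1(i),\dots,c_L(i)$ that belong to $D$ all lie in list $h(i)\bmod k$.

That list contains at most one mark of $i$. In expectation, it contains at most $k\cdot\frac1k=1$ marks of other keys and at most $\sum_{j\ge1}2^j3^{-j}=2$ decoys. Its expected length is therefore at most $4$.

If the list has length at most $L$, scan it in place of the $L$ lookups in the first dictionary of Lemma 4.4. Otherwise perform those lookups. For a list of length $\ell$, the query takes time $O(1+\min(\ell,L))$. $\square$

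## 7 Open problems

Aumüller, Lebeda, and Pagh asked whether their space and error guarantees, including the tail bounds, are compatible with constant access time. Proposition 6.1 shows that they are when access time is measured in expectation. We do not know whether constant worst-case access time is possible.
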